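\documentclass[12pt]{article}
\usepackage[a4paper, margin=0.98in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Dichotomy for Pure Equilibria in\\ Hypergraphical Clustering Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a symmetric $r$-player game whose actions are $k$ interchangeable colors, and play it on every hyperedge of an $r$-uniform hypergraph. We prove that a pure Nash equilibrium exists on every such hypergraph if and only if unanimity is an equilibrium of the fixed game or that game has an exact potential. In every other case with rational payoffs, deciding existence is NP-complete, even for hypergraphs of bounded degree with no weights and no repeated hyperedges. Such cases occur exactly when $k\ge 3$ and $r\ge 5$, and they include two utility functions proposed by Smorodinsky and Smorodinsky.
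\end{abstract}

\section{Introduction}

A radio station uses one frequency for all of its listeners, and a firm uses one brand in all of its markets. What matters in each encounter is who shares a choice with whom, while the names of the choices are immaterial. Smorodinsky and Smorodinsky \cite{SS} model such situations by \emph{hypergraphical clustering games}. Every vertex of a hypergraph picks a color, every hyperedge hosts a symmetric game that is invariant under renaming the colors, and a vertex collects the sum of its payoffs. We call the game played on a hyperedge a \emph{rule}.

Two rules are analyzed in \cite{SS}. Both have an exact potential, so a pure Nash equilibrium exists on every hypergraph and one may go on to measure its efficiency. Further rules are proposed there for future study, among them the following:
\begin{itemize}
\item
The \emph{monopoly rule}. A vertex earns $1$ from a hyperedge if it is the only member whose color appears there exactly once. Otherwise it earns nothing.
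\item
The \emph{sharing rule}. One unit is split equally among the members whose color appears exactly once. The other members earn nothing.
\end{itemize}
The questions raised about these rules concern the efficiency of equilibria. In this paper we ask a question that comes before efficiency: \emph{which rules guarantee that a pure equilibrium exists at all?}

Two reasons for existence are evident:
\begin{itemize}
\item
If no member of a monochromatic hyperedge gains by dissenting, then a constant coloring is an equilibrium.
\item
If the rule has an exact potential, then so does the game on any hypergraph.
\end{itemize}
We prove that there is no third reason. Moreover, for any fixed rule with rational payoffs to which neither reason applies, it is NP-complete to decide whether a given hypergraph has an equilibrium. The same dichotomy holds when several rules, possibly of different sizes, are used together.

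We also determine where the dichotomy begins to matter. With two colors, or with hyperedges of size at most four, \emph{every} rule has an exact potential. With at least three colors and hyperedges of size at least five, both the monopoly rule and the sharing rule fall on the NP-complete side.

The difficulty lies in the symmetry of the model. A game without an equilibrium is usually built by fixing the actions of some players, restricting those of others, and tuning weights. None of this is available here. All vertices have the same colors at their disposal, all hyperedges count equally, and we know almost nothing about the rule. Most of our work goes into showing that a preference for dissenting from unanimity, however slight, suffices to force large monochromatic sets of all $k$ colors.

\subsection{Related literature}

Hypergraphical games are due to Papadimitriou and Roughgarden \cite{PR}. The existence results we know for coloring games on hypergraphs concern particular families of payoffs: the non-monochromatic and conflict-free rules of \cite{SS}, the synchronization games of Simon and Wojtczak \cite{SW}, and the coordination games of Anshelevich and Sekar \cite{AS}. On graphs a rule is, up to scale, coordination, anti-coordination or constant, and the resulting games have a potential (see Feldman and Friedler \cite{FF}). Kun, Powers and Reyzin \cite{KPR} show that existence becomes NP-hard for anti-coordination on directed graphs.

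The closest results are theorems asserting that a potential is necessary for guaranteed existence. Chen, Roughgarden and Valiant \cite{CRV} and Gopalakrishnan, Marden and Wierman \cite{GMW} prove such theorems for cost sharing games, where a counterexample may assign each player its own action set. Kleer and Sch\"afer \cite{KS} characterize the ways of splitting the value of an edge that guarantee convergence of best responses in clustering games on graphs, in a model with edge weights and individual preferences over colors. They also note that their characterization does not carry over to hypergraphs. The idea of turning an inconsistency of incentives into a cycle of players with no equilibrium, which we use in Lemma~\ref{lem:core}, comes from this line of work. Its constructions rely on asymmetries that our model lacks.

Classifying the complexity of a problem for every fixed set of local constraints follows Schaefer \cite{Sch}. For pure equilibria, classifications of this type are known for public goods games, which have two actions (Papadimitriou and Peng \cite{PP}, Gilboa \cite{Gil}). Jiang and Safari \cite{JS} study the complementary question in which the network is restricted and the payoffs are arbitrary, and Brandt, Fischer and Holzer \cite{BFH} study a single symmetric game given as input. We are not aware of an earlier classification for clustering rules.

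\subsection{Organization of the paper}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. The dichotomy is proved in Sections~\ref{sec:averse} and~\ref{sec:nonpotential}. Section~\ref{sec:potential} identifies the rules that have a potential, and Section~\ref{sec:discussion} collects some open problems.

\section{Model}
\label{sec:model}

The number of colors $k\ge 2$ is fixed, and $[k]=\{1,\dots,k\}$. A \emph{rule of size} $r\ge2$ is a function $g:[k]\times[k]^{r-1}\to\mathbb R$. Here $g(a;x)$ is the payoff of a member of a hyperedge who has color $a$ when the others have the colors $x=(x_1,\dots,x_{r-1})$. We require that $g(a;x)$ not depend on the order of the entries of $x$, and that $g(\pi(a);\pi(x))=g(a;x)$ for every permutation $\pi$ of $[k]$.

Let $\Gamma$ be a set of rules. A \emph{$\Gamma$-hypergraph} is a finite hypergraph $H=(V,\E)$ in which every hyperedge $e$ carries one rule $g_e\in\Gamma$ of size $|e|$. Hyperedges have no weights and may not be repeated. When $\Gamma$ consists of one rule of size $r$, this is simply an $r$-uniform hypergraph. The \emph{degree} of a vertex is the number of hyperedges containing it.

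Under a \emph{coloring} $c:V\to[k]$ the utility of a vertex $v$ is
$$
u_v(c)=\sum_{e\in\E:\ v\in e} g_e\big(c(v);\,c_{e\setminus\{v\}}\big),
$$
where $c_T$ lists the colors of the vertices of $T$. Write $(c_{-v},a)$ for the coloring in which $v$ switches to $a$. The \emph{margin} of $v$ is
$$
u_v(c)-\max_{a\ne c(v)}u_v(c_{-v},a).
$$
For a real number $b$, possibly negative, a coloring is \emph{$b$-stable} if all margins are at least $b$. A \emph{(pure Nash) equilibrium} is a $0$-stable coloring. Renaming the colors does not change any margin.

Two properties of a rule will matter:
\begin{enumerate}
\item
A rule $g$ is \emph{averse} if
$$g(2;1,\dots,1)>g(1;1,\dots,1).$$
In words, unanimity is not an equilibrium of a single hyperedge. Nothing is assumed about the remaining payoffs.
\item
A rule $g$ of size $r$ is a \emph{potential rule} if there is a function $\psi:[k]^r\to\mathbb R$ such that
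$$\psi(x)-\psi(x')=g(x_i;x_{-i})-g(x'_i;x_{-i})$$
whenever $x$ and $x'$ differ only in coordinate $i$. In words, the game on a single hyperedge has an exact potential.
\end{enumerate}

\section{Results}
\label{sec:results}

We rely on two standard facts about potential games.

\begin{lem}[Monderer and Shapley \cite{MS}]
\label{lem:MS}
\mbox{}
\begin{enumerate}
\item
In a finite game with an exact potential, every maximal sequence of profitable unilateral deviations ends in a pure Nash equilibrium.
\item
A finite game has an exact potential if and only if the following holds. Whenever two players are restricted to two actions each, labeled $+$ and $-$, and all other actions are fixed, the quantity $u(+,+)-u(+,-)-u(-,+)+u(-,-)$ is the same for the utility functions $u$ of the two players.
\end{enumerate}
\end{lem}

Our main result is the following dichotomy.

\begin{thm}
\label{thm:main}
Let $\Gamma$ be a set of rules for $k\ge2$ colors.
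\begin{enumerate}
\item
If no rule in $\Gamma$ is averse, or if every rule in $\Gamma$ is a potential rule, then every $\Gamma$-hypergraph has a pure Nash equilibrium.
\item
Otherwise some $\Gamma$-hypergraph has no pure Nash equilibrium.
\end{enumerate}
Suppose in addition that $\Gamma$ is finite and its payoffs are rational. Then in the first case an equilibrium can be found in polynomial time. In the second case there is a constant $\Delta=\Delta(\Gamma)$ such that deciding whether an equilibrium exists is NP-complete for $\Gamma$-hypergraphs of maximum degree at most $\Delta$.
\end{thm}

The potential rules have a simple description. The \emph{pattern} of a tuple of colors is the integer partition formed by the sizes of its color classes. Let $Y_{r,k}$ be the bipartite graph whose vertices are the partitions $\mu$ of $r-1$ and $\lambda$ of $r$ with at most $k$ parts. We join $\mu$ to $\lambda$ if $\lambda$ arises by increasing a part of $\mu$ by one or by adding a part equal to $1$. A pair $(a;x)$ is determined, up to the symmetries of a rule, by the pattern $\mu$ of $x$ and the pattern $\lambda$ of $(a,x)$. So a rule of size $r$ is the same thing as a real function on the edges of $Y_{r,k}$.

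\begin{thm}
\label{thm:young}
A rule of size $r$ is a potential rule if and only if its alternating sum along every cycle of $Y_{r,k}$ is zero. Consequently:
\begin{enumerate}
\item
If $k=2$ or $r\le4$, then every rule of size $r$ is a potential rule.\footnote{The case $k=2$ is known, since every symmetric game with two actions has an exact potential; see, e.g., \cite{CL}.}
\item
If $k\ge3$ and $r\ge5$, then the potential rules form a proper linear subspace of the rules of size $r$.
\end{enumerate}
\end{thm}

For rules that reward only unique colors, as the conflict-free rule of \cite{SS} does, the criterion takes the following form.

\begin{cor}
\label{cor:unique}
Let $g$ be an averse rule of size $r$ with $g(a;x)=0$ whenever $a$ appears in $x$. Every $r$-uniform hypergraph has a pure Nash equilibrium under $g$ if and only if the payoff of a uniquely colored vertex depends only on the number of colors in its hyperedge.

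The monopoly rule and the sharing rule each guarantee an equilibrium on $r$-uniform hypergraphs when $k=2$ or $r\le4$. For each of them, and all fixed $k\ge3$ and $r\ge5$, deciding existence is NP-complete.
\end{cor}

The proof of Theorem~\ref{thm:main} has three steps. An averse rule lets us force monochromatic sets of all $k$ colors, though at unknown locations. A rule without a potential lets us forbid such a configuration at any given location. Combining the two pins the colors to known locations, and then graph coloring can be encoded.

\section{Averse rules}
\label{sec:averse}

In this section all hyperedges carry one averse rule $g$ of size $r$. After a positive affine change of payoffs we may assume that $g$ takes values in $[0,1]$. Adding or deleting one hyperedge then changes the margin of each of its vertices by at most $1$. Put
$$\delta=g(2;1,\dots,1)-g(1;1,\dots,1)\in(0,1].$$

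To \emph{repel} a vertex $v$ from a set $A\not\ni v$ \emph{with strength} $t$ is to add $t$ hyperedges $\{v\}\cup T$, where the sets $T$ are disjoint $(r-1)$-subsets of $A$. If $A$ is monochromatic of color $a$, these hyperedges pay $v$ a constant, less a penalty of $t\delta$ if $v$ chooses $a$.

Repulsion may be very unpleasant for the vertices of $A$, so it is not yet clear that stable colorings can be built at all. The first lemma takes care of this.

\begin{lem}
\label{lem:anchor}
For all $b,m\ge1$ there is a hypergraph with a $b$-stable coloring in which each of the $k$ color classes has at least $m$ vertices.
\end{lem}

\begin{proof}
For $x\in[k]^r$ put\footnote{Up to sign, $R$ is the divergence of the flow that Candogan et al.\ \cite{CMOP} associate with a game.}
$$
R(x)=\sum_{i=1}^r\sum_{a\in[k]}\big(g(x_i;x_{-i})-g(a;x_{-i})\big).
$$
Exchanging $x_i$ and $a$ shows that $\sum_x R(x)=0$. Since $R(1,\dots,1)=-r(k-1)\delta<0$, there is an $x^*$ with $R(x^*)>0$.

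Color $V=[k]\times[n]$ by the first coordinate, and let $\E$ consist of all $r$-sets with the same pattern as $x^*$. Then $|\E|\ge\lfloor n/r\rfloor^r$. By symmetry, the loss $u_v(c)-u_v(c_{-v},a)$ is the same for all $kn(k-1)$ pairs $(v,a)$ with $a\ne c(v)$. These losses add up to $|\E|R(x^*)$. As $r\ge2$, their common value tends to infinity with $n$.
\end{proof}

We use Lemma~\ref{lem:anchor} to break ties. Let $b\ge1$, put $t=\lceil b/\delta\rceil$ and $\kappa(b)=(k-1)t$. To give a vertex $v$ a \emph{$b$-support}, add a new disjoint hypergraph that has a $(b+1)$-stable coloring with classes $K_1,\dots,K_k$ of size at least $t(r-1)$, and repel $v$ from each of $K_2,\dots,K_k$ with strength $t$. A support has two properties:
\begin{itemize}
\item
However it is colored, it changes the margin of $v$ by at most $\kappa(b)$.
\item
Whatever the color of $v$, the support can be colored so that the margin of $v$ rises by at least $b$ and all the new vertices have margin at least $b$. Indeed, rename the colors of the stable coloring so that $K_1$ has the color of $v$.
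\end{itemize}

Our next aim is to produce monochromatic sets. Vertices that face the same incentives must agree unless two colors are nearly tied. We rule out near ties by attaching such vertices to many random tuples, in the manner of the probabilistic lower bounds for discrepancy (see \cite{AlSp}). This requires some notation.

A \emph{block system} is a family $\B$ of disjoint sets of equal size, called \emph{blocks}. Let $X$ be their union. For a coloring $c$ and $0<\gamma\le1$ define two sets of colors:
\begin{enumerate}
\item
$S_\gamma(c,\B)$ consists of the colors that appear on at least $\gamma|X|$ vertices of $X$.
\item
$D_\gamma(c,\B)$ consists of the colors $a$ such that at least $\gamma|\B|$ blocks are monochromatic of color $a$.
\end{enumerate}
Note that $D_\gamma(c,\B)\subseteq S_\gamma(c,\B)$.

A \emph{probe of length} $M$ is a sequence $(A_1,\dots,A_d;T_1,\dots,T_M)$ with $0\le d\le k$, $A_i\in\B$ and $T_i\in X^{r-1}$. It makes $d+M(r-1)$ \emph{visits}: one to each $A_i$, and one to the block containing each entry of each $T_i$. Given a coloring $c$, its \emph{score} for the color $a$ is
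$$f(a)=\sum_{i=1}^M g(a;c_{T_i})\in[0,M].$$
Given also $\gamma$ and a tolerance $w\ge0$, the probe is \emph{good} for $c$ if:
\begin{itemize}
\item[(G1)]
$d=|D_\gamma(c,\B)|$, and $A_1,\dots,A_d$ are monochromatic, one in each color of $D_\gamma(c,\B)$;
\item[(G2)]
$|f(a)-f(a')|>w$ whenever $a\in S_\gamma(c,\B)$ and $a'\ne a$.
\end{itemize}

\begin{lem}
\label{lem:probes}
Let $0<\gamma\le1$ and $w\ge0$, let $m$ be a positive integer, and put $\eps=\gamma^k/(6(k+1))$. There are $M$ and $q_0$ with the following property. Let $q\ge q_0$ be a multiple of $m$, let $\B$ be a system of $n\ge q$ blocks of size $q$, and put $L=nq/m$. Then there is a list of at most $L$ probes of length $M$ such that:
\begin{enumerate}
\item
No probe visits a block twice, and no block is visited by more than $q^2$ probes.
\item
For every coloring, at least $\eps L$ of the probes are good.
\end{enumerate}
\end{lem}

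\begin{proof}
Draw $L$ independent probes. In each of them $d$ is uniform in $\{0,\dots,k\}$, and the blocks $A_i$ and the entries of the $T_i$ are uniform and independent. We bound the probabilities of three bad events.

\medskip\noindent{\bf Near ties:}
Fix $c$, a color $a\in S_\gamma(c,\B)$ and $a'\ne a$. The difference $f(a')-f(a)$ is a sum of $M$ independent, identically distributed variables in $[-1,1]$. Each equals $\delta$ when all entries of $T_i$ have color $a$, so its second moment is at least $\theta=\delta^2\gamma^{r-1}$. Hence its squared mean or its variance is at least $\theta/2$. By Chebyshev's inequality in the first case, and by the Berry--Esseen theorem in the second, $\Pr[|f(a')-f(a)|\le w]$ tends to $0$ as $M\to\infty$, at a rate that depends only on $\theta$ and $w$.

We may therefore fix $M$, independently of $q$, $\B$ and $c$, so that (G2) fails with probability at most $\eta=(8k^m)^{-1/\eps}$. The set $X$ has $k^{mL}$ colorings. The probability that for one of them at least $\eps L$ probes violate (G2) is at most
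$$k^{mL}\,2^L\,\eta^{\eps L}=4^{-L}\le\tfrac14 .$$

\medskip\noindent{\bf Wrong blocks:}
For a fixed $c$, (G1) holds with probability at least $\gamma^k/(k+1)=6\eps$. By the Chernoff bound, the probability that fewer than $3\eps L$ probes satisfy it is at most $e^{-3\eps L/4}$. The condition depends only on which blocks are monochromatic and in which colors, and for this there are at most $(k+1)^n$ possibilities. So the probability that some coloring has fewer than $3\eps L$ such probes is at most $\big((k+1)e^{-3\eps q/(4m)}\big)^n$, which is at most $\frac14$ for large $q_0$.

\medskip\noindent{\bf Congestion:}
Discard every probe that visits a block twice or visits a block that is visited by at least $q^2$ other probes. A probe makes at most $s=k+M(r-1)$ visits, to independent uniform blocks. The expected number of other probes that visit a given block is at most $sL/n\le sq$. By Markov's inequality, a probe is discarded with probability at most $s^2/n+s^2/q\le2s^2/q$. For large $q_0$ this is at most $\eps/4$, so the probability of discarding more than $\eps L$ probes is at most $\frac14$.

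\medskip
With positive probability none of the three events occurs. The remaining probes then satisfy (1), and for every coloring at least $3\eps L-\eps L-\eps L$ of them are good.
\end{proof}

The next lemma is the heart of the construction. It is essential that $\gamma$ does not depend on $m$ or $b$.

\begin{lem}
\label{lem:growth}
For every $j\in\{0,\dots,2k\}$ there is a $\gamma\in(0,1]$ with the following property. For all integers $m,b\ge1$ there are a hypergraph $H$ and a system $\B$ of at least $m$ blocks of size $m$ in its vertex set such that:
\begin{enumerate}
\item
$H$ has a $b$-stable coloring in which every block is monochromatic.
\item
Every $(-b)$-stable coloring $c$ of $H$ satisfies $|S_\gamma(c,\B)|+|D_\gamma(c,\B)|\ge j$.
\end{enumerate}
\end{lem}

\begin{proof}
For $j=0$, use Lemma~\ref{lem:anchor} and take $m$ blocks inside one color class. Suppose that $\gamma$ works for some $j<2k$, and let $\eps$ be as in Lemma~\ref{lem:probes}. We show that $\gamma'=\eps/(4k)$ works for $j+1$.

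\medskip\noindent{\bf Construction:}
Given $m$ and $b$, put $w=b+\kappa(b)$ and take $M$ and $q_0$ from Lemma~\ref{lem:probes}. Choose an integer $t$ with $t\delta>M+w$, then a multiple $q$ of $m$ with $q\ge\max\{q_0,t(r-1)\}$, and put $b'=b+mq^2$. Let $H'$ and $\B'$ be given by the induction hypothesis with the parameters $q$ and $b'$. Put $L=|\B'|q/m$ and take the list of probes that Lemma~\ref{lem:probes} provides for $\B'$.

For each probe $(A_1,\dots,A_d;T_1,\dots,T_M)$ add a set $W$ of $m$ new vertices. For each $v\in W$:
\begin{itemize}
\item add the hyperedges $\{v\}\cup T_1,\dots,\{v\}\cup T_M$;
\item repel $v$ from each of $A_1,\dots,A_d$ with strength $t$;
\item give $v$ a $b$-support.
\end{itemize}
Call the result $H$. Since no probe visits a block twice, the new hyperedges have size $r$ and are distinct. Every vertex of $H'$ lies in at most $mq^2$ of them.

Cut the blocks of $\B'$ into $L$ pieces of size $m$ in total, and let $\B$ consist of these pieces and the sets $W$. Then $m\le L\le|\B|\le2L$.

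\medskip\noindent{\bf Proof of (1):}
Start from a $b'$-stable coloring of $H'$ with monochromatic blocks. Apart from their supports, the vertices of one set $W$ have the same utility as a function of their own color. Give them a common color that maximizes it, and color their supports so as to raise their margins to at least $b$. The vertices of the supports have margin at least $b$, and those of $H'$ retain margin at least $b'-mq^2=b$.

\medskip\noindent{\bf Proof of (2):}
Let $c$ be $(-b)$-stable, and put $S=S_\gamma(c,\B')$ and $D=D_\gamma(c,\B')$. The restriction of $c$ to $H'$ is $(-b')$-stable, so $|S|+|D|\ge j$. The pieces make up at least half of $\B$ and $\gamma'\le\gamma/2$. Therefore
\begin{equation}
\label{eq:incl}
S\subseteq S_{\gamma'}(c,\B)\qquad\text{and}\qquad D\subseteq D_{\gamma'}(c,\B).
\end{equation}
If $D=[k]$, then $|S|+|D|=2k$ and we are done. Otherwise it suffices to show that one of the two inclusions is strict.

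Consider the set $W$ of a good probe. By (G1), the utility of a vertex $v\in W$ from the color $a$, leaving out its support, is a constant plus
$$
U(a)=\begin{cases} f(a)-t\delta & a\in D,\\ f(a) & a\notin D.\end{cases}
$$
The margin of $v$ is at least $-b$, so $U(c(v))\ge\max U-w$. As $D\ne[k]$ we have $\max U\ge0$, whereas $U(a)\le M-t\delta<-w$ for $a\in D$. Thus no vertex of $W$ has a color in $D$, and any two colors appearing in $W$ have scores that differ by at most $w$. If one of these colors is in $S$, then by (G2) it is the only one. So one of the following holds:
\begin{itemize}
\item[(a)] $W$ is monochromatic, in a color outside $D$;
\item[(b)] all colors appearing in $W$ are outside $S$.
\end{itemize}
One of the two alternatives holds for at least $\eps L/2$ sets $W$, which is at least an $\eps/4$ fraction of $\B$. If it is (a), then some color outside $D$ belongs to $D_{\gamma'}(c,\B)$. If it is (b), then some color outside $S$ belongs to $S_{\gamma'}(c,\B)$. In either case an inclusion in \eqref{eq:incl} is strict.
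\end{proof}

A \emph{frame of width} $m$ is a $k$-tuple $(A_1,\dots,A_k)$ of disjoint sets of $m$ vertices. Under a given coloring, a frame whose sets are all monochromatic is \emph{rainbow} if all $k$ colors appear on it, and \emph{deficient} otherwise. Other frames are neither rainbow nor deficient.

\begin{lem}
\label{lem:frames}
For all integers $m,\ell\ge1$ there are a hypergraph $H$, an integer $b\ge1$ and a list $\F$ of frames of width $m$ such that:
\begin{enumerate}
\item
Every vertex lies in at most $b/\ell$ frames of $\F$.
\item
$H$ has a $b$-stable coloring under which every frame of $\F$ is rainbow or deficient.
\item
Under every $(-b)$-stable coloring of $H$, some frame of $\F$ is rainbow.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\gamma$ be given by Lemma~\ref{lem:growth} for $j=2k$. Apply Lemma~\ref{lem:probes} with this $\gamma$, with $w=0$, and with $1$ in place of $m$. Choose an integer $q\ge\max\{q_0,m\}$, put $b=\ell q^2$, and take $H$ and $\B$ from Lemma~\ref{lem:growth} with the parameters $q$ and $b$. From every probe with $d=k$ in the list for $\B$, form a frame by choosing an $m$-subset of each of $A_1,\dots,A_k$.

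Parts (1) and (2) are immediate. If $c$ is $(-b)$-stable, then $D_\gamma(c,\B)=[k]$, so any good probe yields a rainbow frame.
\end{proof}

\section{Rules without a potential}
\label{sec:nonpotential}

In this section $\Gamma$ contains an averse rule $g$ and a rule $h$ that is not a potential rule. The two may coincide. We apply one positive affine change to both so that they take values in $[0,1]$, and we keep the notation of Section~\ref{sec:averse}. In particular, repulsions and supports use $g$. A rule of size $2$ pays both members the same amount and hence has a potential, so $h$ has size at least $3$. Three lemmas lead to the proof of Theorem~\ref{thm:main}.

\begin{lem}
\label{lem:core}
We have $k\ge3$. Moreover, there is a $\Gamma$-hypergraph consisting of a frame $(W_1,\dots,W_k)$ and a set $C$ of further vertices, in which every frame vertex has degree at most one and:
\begin{enumerate}
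\item
If the frame is rainbow, then some vertex of $C$ has negative margin.
\item
If all frame vertices have the same color, then $C$ can be colored so that all its vertices have non-negative margin.
\end{enumerate}
\end{lem}

\begin{proof}
We describe the construction, and prove (1), with $W_i$ colored $i$. This loses nothing, since the colors can be renamed. The sets $W_i$ are large, and no frame vertex is used twice.

Each $v\in C$ will have an ordered pair of distinct \emph{allowed} colors. Write $\sigma_v=1$ if $v$ takes the first and $\sigma_v=-1$ if it takes the second. The \emph{advantage} of $v$ is its utility from the first color minus its utility from the second. A \emph{link} between $x,y\in C$ is a hyperedge consisting of $x$, $y$ and frame vertices. When $x$ and $y$ use allowed colors, a link contributes a constant plus $\alpha\sigma_y$ to the advantage of $x$, and a constant plus $\beta\sigma_x$ to the advantage of $y$. We call $(\alpha,\beta)$ its \emph{type}.

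\medskip\noindent{\bf Available links:}
By Lemma~\ref{lem:MS}(2), there are allowed pairs $(a_1,a_2)$ for $x$ and $(a_3,a_4)$ for $y$, and a tuple $z$ of colors for the other members, that give an $h$-link of type $(\alpha,\beta)$ with $\alpha\ne\beta$. Reversing one pair changes the signs of both $\alpha$ and $\beta$, and for identical pairs symmetry gives $\alpha=\beta$. Hence $\{a_1,a_2\}\ne\{a_3,a_4\}$ and $k\ge3$.

After reordering, either the pairs are disjoint or $a_1=a_3$. In both cases there is an involution $\pi$ of $[k]$ with $\pi(a_1)=a_3$ and $\pi(a_2)=a_4$. Replacing $z$ by $\pi(z)$ gives a link of type $(\beta,\alpha)$ for the same allowed pairs. So both types are available, and we may assume that $|\alpha|\ge|\beta|$. Every $h$-link contains a frame vertex, so two vertices can be joined by any number of $h$-links.

Next let $d_i$ be the difference between the $g$-payoffs of $a_1$ and $a_2$ against $i$ copies of $a_2$ and $r-1-i$ copies of $a_1$. Since $d_0=-\delta$ and $d_{r-1}=\delta$, we have $\rho=(d_{i+1}-d_i)/2>0$ for some $i$. Take two vertices whose allowed pair is $(a_1,a_2)$. Joining them with $i$ frame vertices of color $a_2$ and $r-2-i$ of color $a_1$ gives a $g$-link of type $(-\rho,-\rho)$.

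\medskip\noindent{\bf Construction:}
There are two cases.
\begin{itemize}
\item
If $\beta=-\alpha$, let $C=\{x,y\}$, with the allowed pairs above, and join $x$ to $y$ by $n$ links of type $(\alpha,\beta)$, where $n|\alpha|>1$.
\item
If $|\alpha|>|\beta|$, choose positive integers $n$ and $N$ with
\begin{equation}
\label{eq:gap}
n|\beta|+1<N\rho<n|\alpha|-1 .
\end{equation}
Let $C=P\cup Q\cup\{y\}$ with $|P|=|Q|=N$. The allowed pair is $(a_1,a_2)$ on $P\cup Q$ and $(a_3,a_4)$ at $y$. Join each vertex of $P$ to $y$ by $n$ links of type $(\alpha,\beta)$, each vertex of $Q$ to $y$ by $n$ links of type $(\beta,\alpha)$, and each vertex of $P$ to each vertex of $Q$ by one link of type $(-\rho,-\rho)$.
\end{itemize}
In both cases we then apply three rounds of repulsion to each $v\in C$. First, repel $v$ from the set $W_i$ of one of its allowed colors until the constant term of its advantage lies in $[-1,1]$. Each unit of strength moves this term by $\delta\le1$, in a direction of our choice. Second, repel $v$ from each $W_i$ whose color is not allowed, with a strength $t$ such that $t\delta$ exceeds the degree of $v$ before this round. This makes the allowed colors strictly better than the others. Third, repel $v$ from all $k$ sets with a common strength $t'$ such that $t'\delta$ exceeds the degree of $v$ before this round. When the frame is rainbow, the third round has no effect on the incentives of $v$.

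\medskip\noindent{\bf Proof of (1):}
Suppose that all margins in $C$ are non-negative. Then every $v\in C$ uses an allowed color, and if its advantage is nonzero, $\sigma_v$ is the sign of that advantage. In the first case this gives $\sigma_x=\sgn(\alpha)\sigma_y$ and $\sigma_y=-\sgn(\alpha)\sigma_x$, a contradiction.

In the second case, the right inequality in \eqref{eq:gap} forces $\sigma_v=\sgn(\alpha)\sigma_y$ on $P$. The left inequality then forces $\sigma_v=-\sgn(\alpha)\sigma_y$ on $Q$. So the advantage of $y$ is within $1$ of
$$-nN\big(|\alpha|-\beta\sgn(\alpha)\big)\sigma_y .$$
By \eqref{eq:gap} we have $n(|\alpha|-|\beta|)>2$. Thus the advantage of $y$ has sign $-\sigma_y$, again a contradiction.

\medskip\noindent{\bf Proof of (2):}
Let all frame vertices have color $a$. The third round makes $a$ strictly worse than any other color for every $v\in C$. Restrict $C$ to the other colors. The repulsions then pay constants. Each link pays its two members in $C$ the same amount, because their colors can be exchanged by a permutation that fixes $a$. The sum of these amounts over all links is an exact potential for the restricted game on $C$, and a coloring that maximizes it has the required property.
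\end{proof}

\begin{lem}
\label{lem:trap}
There is a $\Gamma$-hypergraph, called a \emph{trap}, consisting of a frame $(A_1,\dots,A_k)$ and further \emph{inner} vertices, in which every hyperedge contains an inner vertex and:
\begin{enumerate}
\item
If the frame is rainbow, then some inner vertex has negative margin.
\item
If the frame is deficient, then the inner vertices can be colored so that all of them have non-negative margin.
\end{enumerate}
\end{lem}

\begin{proof}
Choose an integer $t$ with $t\delta>1+\kappa(1)$. Take the hypergraph of Lemma~\ref{lem:core} and a new frame $(A_1,\dots,A_k)$ of width $t(r-1)$. Give each $v\in W_i$ a $1$-support, and repel it with strength $t$ from every $A_j$ with $j\ne i$. Apart from these repulsions, $v$ lies in at most $1+\kappa(1)$ hyperedges.

(1) If $(A_1,\dots,A_k)$ is rainbow, then a vertex of $W_i$ with non-negative margin must have the color of $A_i$. So either some vertex of some $W_i$ has negative margin, or $(W_1,\dots,W_k)$ is rainbow and Lemma~\ref{lem:core}(1) applies.

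(2) Let $a$ be a color missing from the frame. Give the color $a$ to all of $W_1,\dots,W_k$, and color $C$ by Lemma~\ref{lem:core}(2). The repulsions from the sets $A_j$ do not penalize $a$. The support of a vertex $v\in W_i$ can be colored so as to add at least $1$ to its margin, while the hyperedge it may share with $C$ subtracts at most $1$. The vertices of the supports then have positive margin as well.
\end{proof}

Let $m_0$ be the width of the frame of the trap, and $\ell_0$ the number of its hyperedges. To \emph{set a trap} on a frame of width $m_0$ is to attach a copy of the trap along that frame, with new inner vertices. This never creates repeated hyperedges.

\begin{lem}
\label{lem:palette}
For every $b_0\ge1$ there is a $\Gamma$-hypergraph $\Pi$ with a frame $(Z_1,\dots,Z_k)$ of width $km_0$ such that:
\begin{enumerate}
\item
For every permutation $\tau$ of $[k]$, $\Pi$ has an equilibrium in which each $Z_i$ is monochromatic of color $\tau(i)$ and all frame vertices have margin at least $b_0$.
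\item
If all vertices outside the frame have non-negative margin, then there is a permutation $\tau$ of $[k]$ such that each $Z_i$ contains at least $m_0$ vertices of color $\tau(i)$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:frames} with $m=m_0$ and $\ell=k^22^{km_0}\ell_0$. We obtain $H$, $b$, $\F$ and the $b$-stable coloring of part (2) of that lemma, which we denote by $p$. Take a new frame $(Z_1,\dots,Z_k)$ of width $km_0$. For each $A=(A_1,\dots,A_k)\in\F$ proceed as follows:
\begin{itemize}
\item
If $A$ is deficient under $p$, set a trap on $A$.
\item
If $A$ is rainbow under $p$, reorder it so that $p$ gives $A_i$ the color $i$. For all $i\ne j$ and every $m_0$-subset $Y\subseteq Z_j$, set a trap on the frame obtained from $A$ by replacing $A_i$ with $Y$.
\end{itemize}
Each $A$ accounts for at most $\ell$ new hyperedges, so each vertex of $H$ lies in at most $b$ new hyperedges. Let $b_1$ be the total number of hyperedges in all the traps. By Lemma~\ref{lem:anchor}, take a new hypergraph $K$ with a $(b_0+b_1)$-stable coloring whose classes have size at least $km_0$, and identify $Z_i$ with a subset of the class of color $i$. The result is $\Pi$.

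(1) By renaming the colors we may assume that $\tau$ is the identity. Color $H$ by $p$ and $K$ by its stable coloring. Every trap is then set on a deficient frame; in the second case above the color $i$ is missing. Color the inner vertices by Lemma~\ref{lem:trap}(2). The vertices of $H$ retain non-negative margin, and those of $K$ retain margin at least $b_0$.

(2) Let $c$ be such a coloring. Its restriction to $H$ is $(-b)$-stable, so some $A\in\F$ is rainbow under $c$. By Lemma~\ref{lem:trap}(1), no trap is set on a frame that is rainbow under $c$. Hence $A$ was treated in the second case above. Let $\tau(i)$ be the color of $A_i$ under $c$.

For $i\ne j$, the set $Z_j$ has fewer than $m_0$ vertices of color $\tau(i)$, since otherwise one of the traps associated with $A$ would have a rainbow frame. So $Z_j$ has at least $km_0-(k-1)m_0=m_0$ vertices of color $\tau(j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
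\mbox{}

\smallskip\noindent{\bf Existence:}
If no rule is averse, a constant coloring is an equilibrium. If all rules are potential rules, the sum of the potentials of the hyperedges is an exact potential, and Lemma~\ref{lem:MS}(1) applies. For finite $\Gamma$ with rational payoffs this potential has range $O(|\E|)$, and each profitable deviation raises it by at least a positive constant. So $O(|\E|)$ deviations reach an equilibrium.

\medskip\noindent{\bf Non-existence and hardness:}
In the remaining case the lemmas of this section apply, and $k\ge3$. Given a graph $G$ of maximum degree at most $2k-2$, we build a $\Gamma$-hypergraph $H_G$ that has an equilibrium if and only if $G$ is $k$-colorable.

Take $\Pi$ from Lemma~\ref{lem:palette} with $b_0=(2k-2)2^{k^2m_0}\ell_0$. For each vertex $v$ of $G$ take a copy $\Pi^v$, with frame $(Z^v_1,\dots,Z^v_k)$. Orient the edges of $G$ arbitrarily. For each edge $(v,v')$, set a trap on every frame $(Y_1,\dots,Y_k)$ of width $m_0$ with
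$$
Y_1\subseteq Z^{v'}_1\qquad\text{and}\qquad Y_i\subseteq Z^v_i\quad(2\le i\le k).
$$
This defines $H_G$. A frame vertex of $\Pi^v$ lies in at most $b_0$ new hyperedges, and the other vertices of $\Pi^v$ lie in none.

Suppose that $\chi$ is a proper $k$-coloring of $G$. Color each $\Pi^v$ by Lemma~\ref{lem:palette}(1), using a permutation $\tau_v$ with $\tau_v(1)=\chi(v)$. The frames associated with an edge $(v,v')$ are deficient, because they miss the color $\chi(v)$. Coloring the new traps by Lemma~\ref{lem:trap}(2) gives an equilibrium.

Conversely, in an equilibrium of $H_G$, Lemma~\ref{lem:palette}(2) provides a permutation $\tau_v$ for each $v$. If $\tau_v(1)=\tau_{v'}(1)$ for an edge $(v,v')$, then one of the frames associated with this edge is rainbow, contrary to Lemma~\ref{lem:trap}(1). So $v\mapsto\tau_v(1)$ is a proper $k$-coloring of $G$.

Taking $G=K_{k+1}$ gives a $\Gamma$-hypergraph with no equilibrium. The trap and $\Pi$ depend only on $\Gamma$, so $H_G$ has bounded degree and can be built in polynomial time. For every fixed $k\ge3$ it is NP-complete to decide whether a $k$-regular graph is $k$-edge-colorable \cite{Hol,LG}. Passing to line graphs, $k$-colorability is NP-complete for graphs of maximum degree at most $2k-2$. This proves NP-hardness. For finite $\Gamma$ with rational payoffs an equilibrium can be verified in polynomial time, so the problem is in NP.
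\end{proof}

\section{Potential rules}
\label{sec:potential}

In this section we view a rule of size $r$ as a function $g(\mu,\lambda)$ on the edges of $Y_{r,k}$.

\begin{proof}[Proof of Theorem~\ref{thm:young}]
Suppose that $g$ has a potential. Permuting the players or the colors turns a potential into a potential, so by averaging we obtain a potential $\psi$ that depends only on the pattern. The difference $\psi(a,x)-g(a;x)$ does not depend on $a$, and therefore depends only on the pattern of $x$. Hence
\begin{equation}
\label{eq:cob}
g(\mu,\lambda)=\psi(\lambda)-\xi(\mu)
\end{equation}
for some function $\xi$. Conversely, \eqref{eq:cob} makes $\psi$ a potential. A function of the form \eqref{eq:cob} has alternating sum zero along every cycle. If all these sums are zero, then solving \eqref{eq:cob} along a spanning forest solves it on every edge. It remains to decide when $Y_{r,k}$ has a cycle.

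(1) For $k=2$, index partitions by their smaller part, possibly $0$. The partition of $r-1$ with index $j$ can be adjacent only to the partitions of $r$ with indices $j$ and $j+1$, so there is no cycle. For $r\le4$ and $k\ge r$ the adjacencies are
$$
\begin{array}{ll}
r=2: & 1\to 2,\ 11;\\
r=3: & 2\to 3,\ 21;\qquad 11\to 21,\ 111;\\
r=4: & 3\to 4,\ 31;\qquad 21\to 31,\ 22,\ 211;\qquad 111\to 211,\ 1111.
\end{array}
$$
Each of these graphs is a tree, and smaller values of $k$ give subgraphs.

(2) For $k\ge3$ and $r\ge5$ the six partitions
$$
(r-2,2),\quad(r-2,1),\quad(r-2,1,1),\quad(r-3,1,1),\quad(r-3,2,1),\quad(r-3,2)
$$
form a cycle, which imposes a nontrivial linear condition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
As $g$ is averse, Theorem~\ref{thm:main} shows that it guarantees an equilibrium exactly when it is a potential rule. Suppose that a uniquely colored vertex earns $f(d)$ in a hyperedge with $d$ colors. Then assigning $\sum_{i=2}^d f(i)$ to each tuple with $d$ colors defines a potential.

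Conversely, let $\psi$ be as in \eqref{eq:cob}. If the second largest color class has at least two members, move one of them to the largest class. That member earns $0$ before and after the move, so $\psi$ is unchanged, and so is the number $d$ of colors. Repeating this leads to the pattern $(r-d+1,1,\dots,1)$. Hence $\psi$ has a single value $\psi_d$ on all patterns with $d$ parts. A uniquely colored vertex that joins another class earns $0$ there and lowers $d$ by one. Its original payoff is therefore $\psi_d-\psi_{d-1}$.

For $k=2$ or $r\le4$, the monopoly and sharing rules are potential rules by Theorem~\ref{thm:young}. Let $k\ge3$ and $r\ge5$. Both rules pay $1$ to the dissenter in the pattern $(r-1,1)$, so both are averse. The patterns $(r-3,2,1)$ and $(r-2,1,1)$ have three colors each. In the first, both rules pay the uniquely colored vertex $1$. In the second, the monopoly rule pays such a vertex $0$ and the sharing rule pays it $\frac12$. So neither is a potential rule, and Theorem~\ref{thm:main} gives NP-completeness.
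\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

The existence proofs in \cite{SS} exhibit an exact potential. Theorem~\ref{thm:main} shows that, for an averse rule, existence on all hypergraphs can have no other source. In particular, if such a rule always admits an equilibrium, then profitable deviations always lead to one. The theorem also shows that rules which are safe on their own may be unsafe together. A rule that is neither averse nor a potential rule always admits an equilibrium, but loses this property once ordinary anti-coordination edges are allowed beside it.

Several questions remain open:
\begin{itemize}
\item
Our hypergraphs without an equilibrium are very large, and so is the degree bound $\Delta$. What is the smallest $5$-uniform hypergraph on which the sharing rule with three colors has no equilibrium?
\item
Our hyperedges may share several vertices, and they have no geometric structure. Does the dichotomy persist when two hyperedges share at most one vertex, or for the hypergraphs induced by discs that arise in frequency allocation?
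\item
Invariance under renaming the colors cannot simply be dropped from Theorem~\ref{thm:main}. Add to two-color anti-coordination a strictly dominated third action with generic payoffs. The resulting game has no exact potential and no unanimous equilibrium, yet it has an equilibrium on every graph. Which symmetric games, with no symmetry among their actions, guarantee an equilibrium on every hypergraph?
\end{itemize}

\end{document}
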